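\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Maximal entanglement of a lossy linearized optomechanical system under arbitrary optical control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much entanglement can be created between light and a mechanical resonator when the linearized coupling is bounded by $G$ and the cavity has an intrinsic loss rate $\kappa$. Every operation on the light is allowed, including non-Gaussian operations, ideal storage and feedback, but not postselection. The resonator starts in a Gaussian state and is otherwise controlled only by classical forces. First, we reduce the problem to a one-parameter family of linear-quadratic control problems, which gives the exact supremum of the logarithmic negativity for every duration. Next, we treat a single resonator with negligible damping, heated by a white force at rate $\Gamma$, with the cavity bath at zero temperature. In terms of the quantum cooperativity $C=4G^2/(\kappa\Gamma)$, the supremum over all protocols and durations is $\frac12\ln(1+C)$, at every coupling strength. For this model we also find the maximal entanglement of formation, and for $C\ge4$ the maximal distillable entanglement to within $2/\sqrt C$. Finally, we show that coherent light and passive linear optics give a logarithmic negativity of at most $\ln[(1+\sqrt{1+2C})/2]$. For $\kappa\ge2\Gamma$, a long constant pulse approaches this value in the resolved-sideband limit, and is then within half an ebit of the unrestricted optimum.
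\end{abstract}

\section{Introduction}

Radiation pressure couples the field in a cavity to the motion of a massive resonator, and one of the main goals of cavity optomechanics is to use this coupling to entangle the two \cite{Aspelmeyer}. The first proposals worked in the steady state, where stability limits the entanglement \cite{Vitali,Genes}. Pulsed schemes remove the stability requirement \cite{Hofer} and have been realized with microwaves \cite{Palomaki}. This raises the question of how much entanglement the best possible scheme can produce.

Stefanatos \cite{Stefanatos} posed this question as an optimal control problem with bounded coupling. He found the admissible values of the optimal control and computed pulse sequences numerically, for a lossless system starting from the vacuum, leaving thermal initial states for future work. Modulated drives, numerically optimized controls and squeezed inputs have also been studied in the presence of noise \cite{Mari,Rogers,Chen,Clarke}. Each of these works optimizes within a chosen family of protocols.

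General bounds are known in several restricted settings. Kraus \emph{et al} \cite{Kraus} solved the lossless two-mode problem with fast local rotations, and observed that local squeezing makes the entangling rate arbitrarily large. Steady states under Gaussian monitoring and linear feedback were bounded in \cite{Serafini,Genoni}. The stationary entanglement of an oscillator with a reflected Gaussian field was analyzed in \cite{Miao,Direkci}. The noise inequalities of \cite{Kafri,Li} give conditions under which no entanglement appears, and in \cite{Li} they cover non-Gaussian states, but they do not limit its amount above the threshold. These results leave open how far squeezed light, quantum memories or error correction could raise the entanglement of a given noisy device.

In the present article we answer this question for the linearized interaction, without the rotating wave approximation. We allow all deterministic operations on the light, with no limit on their energy or speed, and classical feedback forces on the resonator, which starts in a Gaussian state. Theorem \ref{general} gives the supremum of the logarithmic negativity at any fixed time, for any linear Markovian device with local noise and a lossy cavity. For one resonator with negligible damping and heating rate $\Gamma$, and a cavity bath at zero temperature, Theorem \ref{main} gives the suprema over all protocols and durations:
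\begin{equation}\label{summary}
E_N^*=\tfrac12\ln(1+C),\qquad E_F^*=S(r)\ \text{ with }\ \sinh2r=\tfrac12\sqrt C,\qquad C=\frac{4G^2}{\kappa\Gamma}.
\end{equation}
Here $E_N$ is the logarithmic negativity, $E_F$ is the entanglement of formation, and $S(r)$ is the entanglement of the two-mode squeezed vacuum with parameter $r$. These values depend neither on the mechanical frequency nor on the initial temperature. Theorem \ref{passive} bounds what coherent light and passive optics can do in the same model, and gives a regime where that bound is sharp.

Two ideas are taken from earlier work. One is the simulation of adaptive protocols by teleportation \cite{Bennett,Niset,PLOB}, which we apply to a process whose mechanical memory is out of the controller's reach. The other is to test the partial transpose through a Schur complement over the optical modes, as was done for a fixed input field in \cite{Miao}. The new step is to show that the optimal Schur complements obey Riccati equations, and that one Gaussian protocol attains all of them in the limit. The lower bound on $E_F^*$ also uses a recent theorem of Gao and Adesso \cite{Gao}.

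The article is organized as follows. Section \ref{sec:model} describes the model and the allowed protocols. Section \ref{sec:problem} reduces the optimization to linear-quadratic control, and section \ref{sec:solution} solves it for a single resonator. Section \ref{sec:examples} treats finite durations, mechanical damping and passive optics, and section \ref{sec:conclusion} concludes.

\section{Optomechanical entanglement in the presence of noise}\label{sec:model}

Let $a=(x+iy)/\sqrt2$ and $b=(q+ip)/\sqrt2$ be the annihilation operators of the cavity and the resonator, with $\hbar=1$. Our main model is
\begin{align}
H&=-\Delta(t)a^\dagger a+\omega b^\dagger b+g(t)(a+a^\dagger)(b+b^\dagger),\qquad |g(t)|\le G,\label{H}\\
\dot\rho&=-i[H,\rho]+\kappa(n_c+1)\mathcal D[a]\rho+\kappa n_c\mathcal D[a^\dagger]\rho-\Gamma[q,[q,\rho]],\label{master}
\end{align}
where $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The constants $\omega,G,\kappa,\Gamma$ are positive unless stated otherwise, and we put $N_c=2n_c+1$. The rate $\kappa$ counts only the light that is irretrievably lost; light extracted on purpose belongs to the protocol. The last term heats the resonator by $\Gamma$ quanta per unit time. It describes recoil heating, and also Brownian motion in the limit of small damping $\gamma$ and large bath occupation $\bar n$ with $\Gamma=\gamma\bar n$ fixed.

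Section \ref{sec:problem} applies to a wider class of systems, which we call \emph{linear devices}. Such a device has finitely many cavity and mechanical modes, a quadratic Hamiltonian, and Lindblad operators each of which is linear in the cavity quadratures alone or in the mechanical quadratures alone. All coefficients are piecewise continuous in time. Write $[\xi_j,\xi_l]=i\Omega_{jl}$ for the quadratures, and normalize the covariance matrix $V$ so that the vacuum has $V=I$. Then
\begin{equation}\label{cov}
\dot V=FV+VF^T+D,\qquad F=\begin{pmatrix}F_c&B\\B'&F_m\end{pmatrix},\qquad D=D_c\oplus D_m .
\end{equation}
We require $D_c(t)$ to be uniformly positive definite, as it is when every cavity mode is lossy. The matrix $V+i\beta\Omega$ obeys the same equation with $D$ replaced by
\[
D^\beta=D-i\beta(F\Omega+\Omega F^T)=D_c^\beta\oplus D_m^\beta .
\]
This is block diagonal because the Hamiltonian part of $F$ cancels. Complete positivity gives $D^{\pm1}\ge0$, so $D_c^\beta>0$ and $D_m^\beta\ge0$ for $|\beta|<1$. For the model \eqref{H}, \eqref{master}, with $e_x,e_y,e_q,e_p$ the coordinate vectors,
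\begin{equation}\label{coeff}
\begin{gathered}
F_c=-\tfrac\kappa2I-\Delta\Omega,\quad F_m=\omega\Omega,\quad B=-2g\,e_ye_q^T,\quad B'=-2g\,e_pe_x^T,\\
D_c^\beta=\kappa(N_cI+i\beta\Omega),\qquad D_m^\beta=4\Gamma e_pe_p^T .
\end{gathered}
\end{equation}

We now specify the protocols. The \emph{optical side} consists of the cavity and an ideal memory with any separable Hilbert space. It starts in an arbitrary state. The mechanical side starts in a Gaussian state with covariance $V_0$, for example a thermal state, uncorrelated with the light. At times $0=t_0<\dots<t_k=T$ the controller applies an arbitrary quantum instrument to the optical side, and displaces the resonator in phase space by an amount that may depend on the outcome. Outcomes may be stored, and no run is discarded. Between these times the device follows its master equation. A state is \emph{reachable} if it is the final state of such a protocol, or a trace-norm limit of such states.

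This class includes output couplers, squeezed or non-Gaussian inputs, cavity nonlinearities and precooling. In \eqref{H} it also includes adaptive choices of the drive. Indeed, changes of phase and detuning are cavity rotations, and every amplitude $|g|\le G$ is obtained from $g=G$ by rapid sign flips of the cavity field.

Entanglement is always measured between the mechanical side and the whole optical side, in nats. We use the logarithmic negativity $E_N=\ln\|\rho^{T_m}\|_1$ \cite{Vidal}, the entanglement of formation $E_F$, the relative entropy of entanglement $E_R$, and the two-way distillable entanglement $E_D\le E_R$. The first three do not increase under local operations and classical communication, and they are lower semicontinuous in trace norm. For $E_F$ and $E_R$ see \cite{Shirokov,Lami}. For $E_N$, semicontinuity holds because $\|\rho^{T_m}\|_1$ is the supremum of its values on local finite-dimensional truncations. The two-mode squeezed vacuum has $E_N=2r$ and entanglement entropy
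\[
S(r)=\cosh^2r\,\ln\cosh^2r-\sinh^2r\,\ln\sinh^2r .
\]

Consider a Gaussian state $\sigma$ with finitely many optical modes. For $|\beta|<1$ let $K_\beta[\sigma]$ be the Schur complement of the optical block in the positive definite matrix $V+i\beta\Omega$. Equivalently, for complex vectors $w$,
\begin{equation}\label{schur}
w^\dagger K_\beta[\sigma]w=\min_f\ \begin{pmatrix}f\\w\end{pmatrix}^\dagger(V+i\beta\Omega)\begin{pmatrix}f\\w\end{pmatrix}.
\end{equation}
These matrices determine the logarithmic negativity:
\begin{equation}\label{EN}
E_N(\sigma)=\int_0^1 n_-\big(K_\beta[\sigma]-2i\beta\Omega\big)\,\frac{d\beta}{\beta},
\end{equation}
where $n_-$ counts negative eigenvalues. To see this, recall that $E_N=-\sum_{\tilde\nu_j<1}\ln\tilde\nu_j$, where $\tilde\nu_j$ are the symplectic eigenvalues of $V$ with respect to the form $\tilde\Omega$ obtained by reversing the mechanical block of $\Omega$ \cite{Vidal}. By Williamson's theorem, $n_-(V+i\beta\tilde\Omega)$ is the number of $\tilde\nu_j$ below $\beta$. The optical block of this matrix is positive definite and its Schur complement is $K_\beta[\sigma]-2i\beta\Omega$, so the two have equally many negative eigenvalues. Integration over $\beta$ gives \eqref{EN}.

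\section{Entanglement generation as a linear-quadratic control problem}\label{sec:problem}

We first single out a family of Gaussian protocols. Fix times $t_0<\dots<t_k$ and a number $s>0$. For each interval and each cavity mode, prepare a two-mode squeezed vacuum with parameter $s$, consisting of a signal and an idler. At time $t_{j-1}$ swap the $j$th signal into the cavity, and at time $t_j$ swap the cavity into the memory as the $j$th output. We call the final Gaussian state of the idlers, the outputs and the mechanical modes a \emph{probe state}.

\begin{lemma}\label{simulation}
Every reachable state of a linear device is a trace-norm limit of states obtained from probe states of the same duration by an optical instrument with finitely many outcomes, followed by an outcome-dependent mechanical displacement.
\end{lemma}

\begin{proof}
Fix a protocol and use its times for the probe state. Just before each interval, teleport the cavity state into the corresponding signal. This means making a Bell measurement on the cavity and the idler, and displacing the signal by the outcome $z$ \cite{BK}. The effect is to add Gaussian noise of covariance $2e^{-2s}I$. As $s\to\infty$ this channel tends to the identity on every fixed state, also in the presence of other systems. There are finitely many steps and channels contract the trace norm, so the final state of the modified protocol tends to that of the original one (compare \cite{Wilde}).

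The evolution during the $j$th interval is a Gaussian channel $\Phi_j$. A displacement by $\zeta$ before $\Phi_j$ is equivalent to a displacement by $X_j\zeta$ after it, where $X_j$ is the propagator of $F$. We use this to postpone displacements, keeping a classical record $d$ of the mechanical displacement that is still owed. Whenever the protocol asks for a mechanical displacement, we add it to $d$. After the $j$th Bell measurement, the displacement owed on the signal and the resonator is $(z,d)$. We apply $\Phi_j$ without it and compute $(z',d')=X_j(z,d)$. We then displace the output by $z'$, use that output as the cavity in the next instrument, and replace $d$ by $d'$. At time $T$ we displace the resonator by $d$. The final state is unchanged.

The $j$th Bell measurement acts on neither the resonator nor the signals $j,j+1,\dots$, and the same is true of all the instruments, measurements and corrections that precede it. These operations therefore commute with $\Phi_j,\Phi_{j+1},\dots$, and all can be moved to the end. What remains before them is the preparation of the probe state. Together they form one optical instrument with outcome $d$. Rounding $d$ to increasingly fine finite sets changes the final state by an amount that tends to zero, by strong continuity of displacements and dominated convergence.
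\end{proof}

It remains to optimize over probe states. For $|\beta|<1$ let $K_\beta(t)$ solve the Riccati equation
\begin{equation}\label{riccati}
\dot K=F_mK+KF_m^T+D_m^\beta-KB^T(D_c^\beta)^{-1}BK,\qquad K(0)=V_0+i\beta\Omega .
\end{equation}
For $\beta=0$ this has the form of a Kalman filter equation. The solution exists and is positive definite for all $t\ge0$, because $K$ and $K^{-1}$ are each bounded above by the solution of a linear equation.

Equation \eqref{riccati} belongs to a linear-quadratic control problem \cite{Bryson}. Let the complex vector $w$ obey
\begin{equation}\label{adjoint}
-\dot w=F_m^Tw+B^Tu,\qquad w(T)=w_T,
\end{equation}
with control $u(t)$, and put $u_*=-(D_c^\beta)^{-1}BKw$. Differentiation gives
\[
\frac{d}{dt}(w^\dagger Kw)=u^\dagger D_c^\beta u+w^\dagger D_m^\beta w-(u-u_*)^\dagger D_c^\beta(u-u_*).
\]
Therefore
\begin{equation}\label{LQ}
w_T^\dagger K_\beta(T)w_T=\min_u\Big\{w(0)^\dagger K_\beta(0)w(0)+\int_0^T\big(u^\dagger D_c^\beta u+w^\dagger D_m^\beta w\big)dt\Big\},
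\end{equation}
and the minimum is attained by the piecewise continuous control $u_*$.

\begin{lemma}\label{optimal}
Every probe state $\sigma$ of duration $T$ satisfies $K_\beta[\sigma]\ge K_\beta(T)$ for all $|\beta|<1$. If $\sigma_k$ is the probe state with $k$ equal intervals and $s=k$, then $K_\beta[\sigma_k]\to K_\beta(T)$ for every such $\beta$.
\end{lemma}

\begin{proof}
Let $Z(t)=V(t)+i\beta\Omega-0\oplus K_\beta(t)$, where the zero block covers all signals, idlers and outputs. Initially $Z\ge0$, and swaps preserve this property. Between swaps, \eqref{cov} and \eqref{riccati} give $\dot Z=FZ+ZF^T+R$. Here $F$ and $R$ vanish on the stored modes, while on the device
\[
R=\begin{pmatrix}D_c^\beta&BK\\KB^T&KB^T(D_c^\beta)^{-1}BK\end{pmatrix}\ge0 .
\]
Thus $Z(T)\ge0$, and the first claim follows from \eqref{schur}.

For the second claim, fix $\beta$ and $w_T$. We build a trial vector in \eqref{schur} from the optimal control. Give the mechanical modes the coefficient $w_k=w_T$ and the $j$th output the coefficient $u_j=u_*(t_j)$. Define recursively
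\[
(u_j',w_{j-1})=X_j^T(u_j,w_j),
\]
and give the $j$th idler the coefficient $-\Sigma u_j'$, where $\Sigma$ is $\mathrm{diag}(1,-1)$ on each mode.

The channel $\Phi_j$ maps $V+i\beta\Omega$ to $X_j(V+i\beta\Omega)X_j^T+Y_j$, with
\[
X_j=I+\int_{t_{j-1}}^{t_j}F\,dt+O(k^{-2}),\qquad Y_j=\int_{t_{j-1}}^{t_j}D^\beta dt+O(k^{-2}).
\]
We evaluate the quadratic form by pulling the trial vector back through these channels. The $j$th squeezed pair then has the coefficient $(u_j',-\Sigma u_j')$. Its covariance has diagonal blocks $\cosh(2s)I$ and off-diagonal blocks $\sinh(2s)\Sigma$, so it contributes $2e^{-2s}|u_j'|^2$. Its two terms in $i\beta\Omega$ cancel, since $\Sigma\Omega\Sigma=-\Omega$. The total is
\[
w_0^\dagger K_\beta(0)w_0+\sum_{j=1}^k(u_j,w_j)^\dagger Y_j(u_j,w_j)+2e^{-2k}\sum_{j=1}^k|u_j'|^2 .
\]
The recursion for $w_j$ is a convergent Euler scheme for \eqref{adjoint}, and the $u_j'$ are bounded uniformly in $k$. The total therefore tends to the minimum in \eqref{LQ}. Together with the first claim, this gives $w_T^\dagger K_\beta[\sigma_k]w_T\to w_T^\dagger K_\beta(T)w_T$ for every $w_T$.
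\end{proof}

The trial vector depends on $\beta$, but the state $\sigma_k$ does not. This is what allows us to integrate over $\beta$.

\begin{theorem}\label{general}
Consider a linear device with prescribed coefficients and a Gaussian initial mechanical state. For each of $E_N$, $E_F$ and $E_R$, the supremum over the states reachable at time $T$ equals the supremum over probe states. For the logarithmic negativity this supremum is
\begin{equation}\label{value}
E_N^*(T)=\int_0^1 n_-\big(K_\beta(T)-2i\beta\Omega\big)\,\frac{d\beta}{\beta},
\end{equation}
where $K_\beta$ solves \eqref{riccati}, and $E_N(\sigma_k)\to E_N^*(T)$.
\end{theorem}

\begin{proof}
Probe states are reachable, so the first statement follows from Lemma \ref{simulation}, monotonicity and lower semicontinuity. Adding a positive matrix cannot increase $n_-$. Hence \eqref{EN} and Lemma \ref{optimal} bound $E_N$ on every probe state by the integral in \eqref{value}. Negative eigenvalues persist under small perturbations, so Lemma \ref{optimal} and Fatou's lemma show that $\liminf_kE_N(\sigma_k)$ is at least this integral.
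\end{proof}

\section{The optimal solution for a single resonator}\label{sec:solution}

We return to \eqref{H} and \eqref{master}. A star without an argument denotes the supremum over all durations, all drives $g(t),\Delta(t)$ with $|g|\le G$, and all reachable states.

\begin{theorem}\label{main}
Let $C=4G^2/(\kappa\Gamma)$. For the model \eqref{H}, \eqref{master} and every Gaussian initial mechanical state, the following statements hold.

(a) The maximal logarithmic negativity is
\[
E_N^*=\max\Big\{0,\ \frac12\ln\frac{1+N_cC}{N_c^2}\Big\},
\]
which equals $\frac12\ln(1+C)$ for $n_c=0$. An entangled state is reachable if and only if $C>N_c-1/N_c$.

(b) If $n_c=0$, then $E_F^*=S(r)$ with $\sinh2r=\sqrt C/2$.

(c) If $n_c=0$ and $C\ge4$, then
\[
\frac12\ln\frac C4\le E_D^*\le E_R^*\le\frac12\ln\frac C4+\frac2{\sqrt C}.
\]
The lower bounds are approached by the states $\sigma_k$ with $g=G$, when $k\to\infty$ and then $T\to\infty$. The upper bounds remain valid if $\omega b^\dagger b$ is replaced by any prescribed time-dependent quadratic mechanical Hamiltonian.
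\end{theorem}

The proof occupies the rest of this section. Its upper bounds use the mechanical Hamiltonian only through $\tr F_m=0$, which gives the last statement. By \eqref{coeff}, the quadratic term in \eqref{riccati} is $-\mu_\beta Ke_qe_q^TK$, with
\begin{equation}\label{mu}
\mu_\beta=\frac{4g^2N_c}{\kappa(N_c^2-\beta^2)} .
\end{equation}
Write
\[
K_\beta=\begin{pmatrix}\alpha&\chi+iv\\\chi-iv&\eta\end{pmatrix},\qquad L=K_\beta-2i\beta\Omega,\qquad\delta=\det L .
\]
Since $\tr L>0$, we have $n_-(L)=1$ when $\delta<0$, and $n_-(L)=0$ otherwise. Direct multiplication gives $e_q^TK(\adj L)Ke_q=\alpha(\delta+4\beta^2)$, where $\adj$ is the adjugate. From $\dot\delta=\tr[(\adj L)\dot L]$ we obtain, for any single-mode $F_m$ and $D_m$,
\begin{equation}\label{delta}
\dot\delta=2(\tr F_m)\delta+\tr\big[(\adj L)D_m^{-\beta}\big]-\mu_\beta\alpha(\delta+4\beta^2).
\end{equation}
In the present model, this equation and the corresponding ones for $\det K$ and $v$ read
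\begin{equation}\label{scalar}
\dot\delta=\alpha\big(4\Gamma-4\beta^2\mu_\beta-\mu_\beta\delta\big),\qquad
\frac{d}{dt}\det K=\alpha\big(4\Gamma-\mu_\beta\det K\big),\qquad
\dot v=-\mu_\beta\alpha v .
\end{equation}
The mechanical frequency enters only through the common positive factor $\alpha$.

For $g=G$ we claim that $\int_0^\infty\alpha\,dt=\infty$. Suppose otherwise. Then $\theta(t)=\exp(\mu_\beta\int_0^t\alpha)$ is bounded, and $\int_0^\infty dt/\alpha=\infty$ because $\alpha+1/\alpha\ge2$. By \eqref{scalar}, $\alpha\eta\ge\det K$ stays above a positive constant, so $\int_0^\infty\eta\,dt=\infty$. The Riccati equation gives
\[
\frac{d}{dt}(\theta\chi)=\omega\theta(\eta-\alpha),\qquad\frac{d}{dt}(\theta\alpha)=2\omega\theta\chi .
\]
Hence $\theta\chi\to\infty$, and then $\alpha\to\infty$, a contradiction. It now follows from \eqref{scalar} that, for $g=G$ and $T\to\infty$,
\begin{equation}\label{limits}
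\delta\to\frac{4\Gamma}{\mu_\beta}-4\beta^2,\qquad\det K_\beta\to\frac{4\Gamma}{\mu_\beta},\qquad v\to0 .
\end{equation}

\begin{proof}[Proof of (a)]
Put $\nu=N_c/\sqrt{1+N_cC}$ and let $0<\beta<1$. If $\beta\le\nu$, then $\beta^2\mu_\beta\le\Gamma$ for all $|g|\le G$. Since $\delta(0)=\det V_0-\beta^2>0$, equation \eqref{scalar} keeps $\delta$ positive at all times. Theorem \ref{general} then gives $E_N^*\le\max\{0,-\ln\nu\}$. If $\beta>\nu$ and $g=G$, then $\delta$ is eventually negative by \eqref{limits}. Fatou's lemma in \eqref{value} gives the matching lower bound.

Finally, $C\le N_c-1/N_c$ is equivalent to $\nu\ge1$. In that case all probe states have a positive partial transpose. Gaussian states with this property and with one mode on one side are separable \cite{WW}. By Lemma \ref{simulation}, all reachable states are then separable.
\end{proof}

\begin{proof}[Proof of (b)]
For the upper bound we decompose each probe state into pure Gaussian states. Let $W$ start from the covariance of the squeezed pairs together with the pure mechanical covariance $W_0=V_0/\sqrt{\det V_0}\le V_0$. Let it undergo the same swaps as $V$, and between them let
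\begin{equation}\label{unravel}
\dot W=FW+WF^T+D-\kappa(W-I)e_xe_x^T(W-I)-4\Gamma We_qe_q^TW .
\end{equation}
This is the conditional covariance for an observer who monitors $x$ and $q$ through the two baths \cite{Wiseman}. The subtracted terms are positive, so $W\le V$.

To check that $W$ stays pure, put $M=\kappa e_xe_x^T+4\Gamma e_qe_q^T$ and $\tilde F=F+\kappa e_xe_x^T$. Then $\tilde F\Omega+\Omega\tilde F^T=0$, and \eqref{unravel} becomes
\[
\dot W=\tilde FW+W\tilde F^T+\Omega M\Omega^T-WMW .
\]
The matrix $\Omega W^{-1}\Omega^T$ obeys the same equation with the same initial value. Hence $W=\Omega W^{-1}\Omega^T$, which is the condition for purity. Together with $0<W\le V$, this also shows that the solution exists up to time $T$.

Let $P$ be the mechanical block of $W$ and $z$ the mechanical part of $We_x$. Then
\[
\dot P=F_mP+PF_m^T+4\Gamma e_pe_p^T-4\Gamma Pe_qe_q^TP-2g(e_pz^T+ze_p^T)-\kappa zz^T .
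\]
By completing the square, the last two terms together are at most $(4g^2/\kappa)e_pe_p^T\le C\Gamma e_pe_p^T$. Consequently
\[
\frac{d}{dt}\det P\le4\Gamma P_{qq}\big(1+C/4-\det P\big),
\]
and since $\det P(0)=1$, we have $\det P\le1+C/4$ at all times. A pure Gaussian state with $\det P=\cosh^22r'$ has entanglement $S(r')$. Since $V\ge W$, the probe state is a mixture of displaced copies of this state. Theorem \ref{general} gives $E_F^*\le S(r)$.

For the lower bound we use \cite[Theorem 1(a)]{Gao}: the entanglement of formation of a Gaussian state of finitely many modes with covariance $V$ equals the least entanglement of a pure Gaussian state with covariance $W\le V$. For a positive Hermitian $2\times2$ matrix define
\[
h(K)=\min\{w^\dagger Kw:\ w^\dagger i\Omega w=1\}=\sqrt{\det\operatorname{Re}K}+\operatorname{Im}K_{qp}.
\]
This function is monotone in $K$ and invariant under symplectic congruence. Any pure $W$ is locally equivalent to a two-mode squeezed vacuum, with some $\lambda=\cosh2r'$, together with optical vacua \cite{Botero}. In this normal form its Schur complement \eqref{schur} is $(1-\beta^2)(\lambda I-i\beta\Omega)^{-1}$. If $W$ lies below the covariance of $\sigma_k$, it follows that
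\[
\frac{1-\beta^2}{\lambda-\beta}\le h\big(K_\beta[\sigma_k]\big).
\]
Take $g=G$, and let $k\to\infty$ and then $T\to\infty$. By Lemma \ref{optimal} and \eqref{limits}, the right side tends to $2\sqrt{(1-\beta^2)/C}$. Thus, uniformly over the admissible $W$,
\[
\lambda\ge\beta+\tfrac12\sqrt{C(1-\beta^2)}-o(1).
\]
The choice $\beta=(1+C/4)^{-1/2}$ gives $\lambda\ge\sqrt{1+C/4}-o(1)$, which matches the upper bound.
\end{proof}

\begin{proof}[Proof of (c)]
The entropy of a Gaussian state is
\begin{equation}\label{entropy}
\mathcal S(V)=\frac12\int_0^1\ln\det\Big[\frac e2(V+i\beta\Omega)\Big]d\beta ,
\end{equation}
as one checks by integrating each symplectic eigenvalue separately. The coherent information, defined as the optical entropy minus the total entropy, is therefore
\[
I(\sigma)=-\frac12\int_0^1\ln\det\Big[\frac e2K_\beta[\sigma]\Big]d\beta .
\]
The hashing inequality states that $E_D\ge I$ \cite{DW}; see \cite{PLOB} for bosonic states of finite energy.

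Both \eqref{schur} and \eqref{LQ} are minima of affine functions of $\beta$. So $K_\beta$ is concave in $\beta$, and $K_{-\beta}$ is its complex conjugate. It follows that
\begin{equation}\label{concave}
\operatorname{Re}K_\beta\le K_0,\qquad\det K_\beta\le\det K_0 .
\end{equation}
This bound allows us to apply Fatou's lemma to $I(\sigma_k)$, first as $k\to\infty$ and then as $T\to\infty$. With \eqref{limits} we find
\begin{equation}\label{hash}
E_D^*\ge-\frac12\int_0^1\ln\frac{e^2(1-\beta^2)}{C}\,d\beta=\frac12\ln\frac C4 .
\end{equation}

For the upper bound, let $J_\beta(t)$ solve the differential equation in \eqref{riccati} with $g=G$ and
\[
J_\beta(0)=\frac2{\sqrt C}(W_0+i\beta\Omega)\le V_0+i\beta\Omega ,
\]
where we used $C\ge4$. The minimum in \eqref{LQ} is monotone in the initial matrix. It does not increase when $g$ is replaced by $G$, because the control $(g/G)u$ then produces the same trajectory at no greater cost. Thus $K_\beta[\sigma]\ge J_\beta$ for every probe state and every drive, where $J_\beta=J_\beta(T)$. By \eqref{scalar}, $\det J_\beta$ keeps its initial value $4(1-\beta^2)/C$. The matrices $J_\beta$ also satisfy \eqref{concave}.

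Put $Y=\sqrt C\,J_0$, so that $\det Y=4$, and let $\tau$ be obtained from $\sigma$ by adding classical noise of covariance $Y$ to the resonator. Up to a symplectic transformation, this channel is heterodyne detection followed by preparation of a coherent state. Hence $\tau$ is separable. Any pure normal modes of the optical marginal are uncorrelated with the rest and may be removed. After this $\tau$ is faithful, and $-\ln\tau$ is quadratic. For Gaussian states with the same mean as $\tau$, its expectation is an affine function of the covariance that dominates $\mathcal S$ and agrees with it at $\tau$. It is therefore the tangent to $\mathcal S$ at $\tau$. Using \eqref{entropy}, and writing $K=K_\beta[\sigma]$, we obtain
\begin{align*}
E_R(\sigma)\le D(\sigma\|\tau)&=\frac12\int_0^1\Big\{\ln\det(K+Y)-\ln\det K-\tr\big[Y(K+Y)^{-1}\big]\Big\}d\beta\\
&=\frac12\int_0^1\tr\varphi\big(Y^{-1/2}KY^{-1/2}\big)\,d\beta,
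\end{align*}
where $\varphi(t)=\ln(1+1/t)-1/(1+t)$. This function is decreasing, so replacing $K$ by $J_\beta$ can only increase the trace. Also $\varphi(t)\le-\ln t-1+2t$. Evaluating the logarithmic term as in \eqref{hash} and using \eqref{concave}, we find
\[
E_R(\sigma)\le\frac12\ln\frac C4+\int_0^1\tr(Y^{-1}J_\beta)\,d\beta\le\frac12\ln\frac C4+\tr(Y^{-1}J_0).
\]
The last trace is $2/\sqrt C$. Theorem \ref{general} extends the bound to all reachable states.
\end{proof}

\section{Examples and discussion}\label{sec:examples}

Throughout this section $n_c=0$. Our first example is the fixed-duration problem of \cite{Stefanatos}, with cavity loss included and with arbitrary optical control. Let the resonator start in its ground state, and take $\Gamma=0$. By \eqref{LQ} the drive $g=G$ is optimal. With $\mu=4G^2/\kappa$ we show that
\begin{equation}\label{speed}
\cosh^2E_N^*(T)=\Big(1+\frac{\mu T}{2}\Big)^2-\Big(\frac{\mu\sin\omega T}{2\omega}\Big)^2 .
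\end{equation}
For $\Gamma=0$ the equation for $K^{-1}$ is linear. In the frame rotating with the resonator its solution is $K(0)^{-1}+\mu_\beta Q$, where $\mu_\beta=\mu/(1-\beta^2)$ and $Q=\int_0^Tnn^Tdt$ with $n=(\cos\omega t,\sin\omega t)^T$. Here $\tr Q=T$ and $4\det Q=T^2-\omega^{-2}\sin^2\omega T$. By \eqref{scalar}, the ratio $(\delta+4\beta^2)/\det K$ is constant, so
\[
\frac{1+3\beta^2}{\delta(T)+4\beta^2}=\det\big[I+\mu_\beta K(0)Q\big]=1+\frac{\mu T+\mu^2\det Q}{1-\beta^2}.
\]
Thus $\delta(T)<0$ exactly when $\sinh^2(\ln\beta)<\mu T+\mu^2\det Q$, and \eqref{value} gives \eqref{speed}. By \eqref{LQ}, the same value is an upper bound for every thermal initial state and every $\Gamma\ge0$. Cavity loss alone therefore restricts the entanglement to logarithmic growth in $T$.

In the second example we include mechanical damping. Replace the last term of \eqref{master} by $\gamma(\bar n+1)\mathcal D[b]\rho+\gamma\bar n\mathcal D[b^\dagger]\rho$, with $\gamma,\bar n>0$. Theorem \ref{general} still gives the exact optimum, and we can also show that every reachable state obeys
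\begin{equation}\label{damped}
E_N\le\tfrac12\ln(1+2C),\qquad C=\frac{4G^2}{\kappa\gamma\bar n}.
\end{equation}
Now $\tr F_m=-\gamma$ and $D_m^\beta=\gamma(NI+i\beta\Omega)$, with $N=2\bar n+1$. As long as $L>0$ we have $|v-2\beta|\le\sqrt{\alpha\eta}$. The middle term of \eqref{delta} is then
\[
\gamma\big[N(\alpha+\eta)+2\beta(v-2\beta)\big]\ge\gamma\alpha(N-\beta^2/N)\ge2\gamma\bar n\alpha .
\]
For $\beta^2\le1/(1+2C)$ this is at least $4\beta^2\mu_\beta\alpha$. Hence $\dot\delta\ge-(2\gamma+\mu_\beta\alpha)\delta$, and $\delta$ stays positive. This proves \eqref{damped}.

The probe states need unbounded squeezing, so our last example concerns simpler resources. We call a protocol \emph{passive} if all optical modes start in coherent states and every step consists of prescribed beam splitters, phase shifts and displacements. Limits are again included. This covers every prescribed modulation of the laser drive, such as the pulse sequences of \cite{Stefanatos}, and the pulsed scheme of \cite{Hofer}. A bound of a similar kind on squeezing under passive feedback appears in \cite{Harwood}.

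\begin{theorem}\label{passive}
For the model \eqref{H}, \eqref{master} with $n_c=0$ and a Gaussian initial mechanical state, every passive protocol satisfies
\begin{equation}\label{pbound}
E_N\le-\ln\nu_p,\qquad\frac1{\nu_p}=\frac{1+\sqrt{1+2C}}2 .
\end{equation}
Suppose that $\kappa\ge2\Gamma$. Take $g=G$ and $\Delta=\omega$, and add an output coupler of rate $\kappa_e=(\kappa-2\Gamma)/\nu_p$ whose emission is retained on the optical side. This protocol approaches \eqref{pbound} when $\omega\to\infty$ and then $T\to\infty$.
\end{theorem}

\begin{proof}
Write $\nu=\nu_p$, so that $1-\nu=C\nu^2/2$. Let $P$ solve
\[
\dot P=F_mP+PF_m^T+2\Gamma e_pe_p^T-\frac{2\Gamma}{\nu^2}Pe_qe_q^TP,\qquad P(0)=\nu W_0 .
\]
As in \eqref{scalar}, $\det P=\nu^2$ at all times. The matrix $Z=V-(\nu I\oplus P)$ is initially positive, and passive optical operations preserve this property. Between them $\dot Z=FZ+ZF^T+R$, where the nonzero blocks of $R$ are
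\[
R_{cc}=\kappa(1-\nu)I,\qquad R_{cm}=-2g\big(e_ye_q^TP+\nu e_xe_p^T\big),\qquad R_{mm}=\frac{2\Gamma}{\nu^2}\big(Pe_qe_q^TP+\nu^2e_pe_p^T\big),
\]
and $R_{mc}=R_{cm}^T$. Since $4G^2/[\kappa(1-\nu)]=2\Gamma/\nu^2$, we have $R_{mc}R_{cc}^{-1}R_{cm}=(g/G)^2R_{mm}$. Hence $R\ge0$ and $Z(T)\ge0$. This implies $V+i\nu\tilde\Omega\ge0$, so the integrand of \eqref{EN} vanishes for $\beta\le\nu$. For one mechanical mode $n_-\le1$, and \eqref{pbound} follows.

The output coupler is the limit of weak beam splitters with fresh vacuum modes, so it is passive. First moments play no role, and we set them to zero. In the rotating frame, the equations for the second moments are linear, and their nonresonant coefficients oscillate at frequency $2\omega$. For fixed $T$ these average to zero as $\omega\to\infty$. With $c=-ib^\dagger$, the limiting Langevin equations are
\[
\dot a=-\tfrac12(\kappa+\kappa_e)a+Gc+\sqrt\kappa\,a_0+\sqrt{\kappa_e}\,a_{\rm in},\qquad\dot c=Ga+f,\qquad a_{\rm out}=a_{\rm in}-\sqrt{\kappa_e}\,a .
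\]
Here $a_0$ and $a_{\rm in}$ are vacuum noises, and $f$ is a classical noise with $\langle f^*(t)f(t')\rangle=\Gamma\delta(t-t')$. Put $\ell=\Gamma/\nu$ and $\epsilon=\ell/G$, and define
\[
O(t)=e^{\ell t}\big[\epsilon a(t)-c(t)\big]-\epsilon\sqrt{\kappa_e}\int_0^te^{\ell t'}a_{\rm out}(t')\,dt' .
\]
Our choice of $\kappa_e$ is equivalent to $\kappa_e=\kappa+2G/\epsilon-2G\epsilon$. With it, the terms in $a$, $c$ and $a_{\rm in}$ cancel from $\dot O$, leaving
\[
\dot O=e^{\ell t}\big(\epsilon\sqrt\kappa\,a_0-f\big).
\]
Up to constants independent of $T$, we therefore have
\[
\langle\{O,O^\dagger\}\rangle=(\kappa\epsilon^2+2\Gamma)\frac{e^{2\ell T}}{2\ell},\qquad[O,O^\dagger]=\kappa\epsilon^2\frac{e^{2\ell T}}{2\ell}.
\]
The mechanical part of $O$ contributes $-e^{2\ell T}$ to the commutator, and partial transposition reverses this contribution. The smallest symplectic eigenvalue $\tilde\nu$ of the partial transpose satisfies $V\pm i\tilde\nu\tilde\Omega\ge0$. Applying this to the coefficients of $O$ gives
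\[
\tilde\nu\le\frac{\langle\{O,O^\dagger\}\rangle}{[O,O^\dagger]+2e^{2\ell T}}\ \longrightarrow\ \frac{\kappa\epsilon^2+2\Gamma}{\kappa\epsilon^2+4\ell}\qquad(T\to\infty).
\]
Since $\kappa\epsilon^2=2\Gamma/(1-\nu)$, this limit equals $\nu$. The inequality $E_N\ge-\ln\tilde\nu$ completes the proof.
\end{proof}

Observe that $\nu_p^{-2}=(1+C+\sqrt{1+2C})/2>(1+C)/2$. In the regime where \eqref{pbound} is attained, a constant laser pulse with the right output coupler thus comes within $\frac12\ln2$, or half an ebit, of the unrestricted optimum. At $C=100$, for instance, it gives a logarithmic negativity of $2.92$ ebits, and no reachable state exceeds $3.33$ ebits. At the same cooperativity the maximal entanglement of formation is $2.78$ ebits, and the maximal distillable entanglement lies between $2.32$ and $2.62$ ebits.

\section{Conclusion}\label{sec:conclusion}

We have reduced the maximization of entanglement in a lossy linear optomechanical device, over all deterministic optical protocols, to a family of Riccati equations on the mechanical phase space. For one undamped resonator heated by a white force, with a Gaussian initial state and a cavity bath at zero temperature, the answer \eqref{summary} depends only on the quantum cooperativity. Non-Gaussian optical operations, including error correction, do not improve on the best Gaussian protocol. At large cooperativity, each further ebit requires a fourfold increase of $C$. It remains open to find the optimum under a finite squeezing budget, the passive optimum outside the regime of Theorem \ref{passive}, and the exact distillable entanglement at finite $C$.

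\end{document}
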